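\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wls}{w^{\mathrm{LS}}}
\newcommand{\what}{\widehat{w}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1:}}

\begin{document}

\title{What Constraint Sampling Computes in Large Hybrid Factored MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling its constraints is the simplest way to solve the approximate linear program of a factored Markov decision process (MDP). Existing guarantees say when the sampled program is close to the complete one. In this paper, we determine what it computes when it is not. For $K$ local basis functions and a product sampling distribution, we show that $N$ constraints act as a relative entropy budget of $\ln(N/K)$. When $N$ is subexponential in the number of variables, and under explicit regularity conditions, the program is either unbounded or reduces to a least-squares regression. We find the threshold between these cases, the objective value, and the weights in closed form, regardless of treewidth. When $N$ is exponential, the program solves relative entropy policy search on networks such as rings and grids, but need not do so on expanders. Finally, we give a model with beta transitions in which the complete program is exact, while the sampled program returns asymptotically the worst policy.
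\end{abstract}

\section{Introduction}

Decision problems with many discrete and continuous variables can be described compactly as hybrid factored MDPs. Hybrid approximate linear programming (HALP), developed by Kveton, Hauskrecht, and Guestrin (2006), fits a linear value function to such a model by a linear program with one constraint for each state-action pair. Its Monte Carlo relaxation, MC-HALP, keeps $N$ random constraints and drops the rest (Hauskrecht \& Kveton, 2004).

The experiments of Kveton et al.\ (2006) show that this relaxation behaves oddly. On three ring-shaped irrigation networks of increasing size, $10^6$ uniform samples yield 72\%, 60\%, and 53\% of the objective value found by their best solver. The corresponding policies earn 98\%, 96\%, and 97\% of that solver's reward. So the sampled program drifts away from the complete one, and still returns something meaningful. Bounds on the distance between the two programs cannot describe this situation. We therefore ask which deterministic problem MC-HALP actually solves.

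Our answer has three parts. First, with subexponentially many samples, MC-HALP performs a regression (Section~\ref{sec:sub}). If the sampling distribution satisfies the flow equations of the dual program, the weights approach those that minimize the variance of the Bellman residual. A small violation of the equations shifts the weights by an explicit vector, and a larger one makes the program unbounded. Second, with exponentially many samples, MC-HALP solves the dual program restricted to a relative entropy ball (Section~\ref{sec:exp}). This gives the exact exponent of the sample size needed to reach a given objective value. Finally, the regression can lead to an optimal policy or to the worst one, and we locate the transition in a simple model (Section~\ref{sec:policy}). These results are asymptotic. The experiments above motivate them, but we do not claim to predict those numbers.

Proofs are collected in Appendix~\ref{sec:proofs}. We consider sequences of problems in which the number $n$ of state and action variables tends to infinity. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one, and $o(\cdot)$ is understood in probability for random quantities. Positive constants $c$ and $C$ depend only on fixed parameters and may change between lines. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\sd$ for the standard deviation.

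\section{Hybrid Approximate Linear Programming}

\subsection{Complete and Sampled Formulations}

A hybrid factored MDP has state variables $x$ and action variables $a$, each ranging over a finite set or $[0,1]$. We write $z=(x,a)$. The next-state variables are independent given $z$, the reward is a sum $R=\sum_j R_j$, and the discount factor $\gamma\in(0,1)$ is fixed. The value function is approximated by $w_0+\sum_{k=1}^K w_kf_k(x)$ (Schweitzer \& Seidmann, 1985). Let $\psi$ be a state relevance distribution, $\alpha_k=\E_\psi f_k$, and $g_k(z)=\E[f_k(x')\mid z]$. The HALP formulation is:
\begin{align*}
\text{minimize}\quad & w_0+\sum_k w_k\alpha_k\\
\text{subject to:}\quad & (1-\gamma)w_0+\sum_k w_k[f_k(x)-\gamma g_k(z)]\ge R(z)\quad\forall\, z.
\end{align*}
MC-HALP imposes the constraints only at independent samples $z^{(1)},\dots,z^{(N)}$ from a \emph{proposal distribution} $\varphi$. From here on, moments without a subscript refer to $\varphi$.

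The weight $w_0$ has no effect on greedy policies, and we eliminate it. For $w\in\mathbb{R}^K$, put:
\[
G_k(z)=(1-\gamma)\alpha_k+\gamma g_k(z)-f_k(x),\qquad h_w=R+w\cdot G.
\]
The function $h_w$ is the Bellman residual up to an additive constant. The constraint at $z$ says that $1-\gamma$ times the objective is at least $h_w(z)$. Hence the optimal value of MC-HALP is $J_N/(1-\gamma)$, where:
\begin{equation}\label{eq:JN}
J_N=\inf_w\max_{i\le N}h_w(z^{(i)})
=\max\Big\{\sum_ip_iR(z^{(i)}) : \sum_ip_iG(z^{(i)})=0\Big\}.
\end{equation}
The last expression is the dual program, and $p$ ranges over probability vectors. It is infeasible exactly when MC-HALP is unbounded, and then $J_N=-\infty$. We denote optimal weights of MC-HALP by $\what$, and call $\E_\mu G=0$ the \emph{flow equations} for a distribution $\mu$.

\begin{assumption}[Locality]\label{as:local}
The proposal $\varphi$ is a product distribution. There is a constant $M\ge1$ such that each of the \emph{terms} $f_k$, $G_k$, and $R_j$ is bounded by $M$ in absolute value and has a nonempty scope of at most $M$ variables. Each variable belongs to at most $M$ of these scopes.
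\end{assumption}

\noindent In particular, there are at most $Mn$ terms. The treewidth is not restricted. The irrigation networks of Kveton et al.\ (2006) with uniform sampling satisfy the assumption. Their network administration problem does not, because one action variable affects every computer.

\subsection{Existing Analyses}

\noindent{\bf Guarantees for sampled programs:} De Farias and Van Roy (2004) proved a polynomial sample bound for a proposal that depends on an optimal policy, with the weights confined to a bounded set. Mohajerin Esfahani, Sutter, Kuhn, and Lygeros (2018) gave sufficient sample sizes for continuous problems, which grow exponentially with the dimension. Lakshminarayanan, Bhatnagar, and Szepesv\'ari (2018) bounded the error when the retained feature vectors conically cover all others. Martinelli, Pezzetti, Schmid, D\"orfler, and Lygeros (2026) approached boundedness through moment matching. To our knowledge, no earlier result identifies the output of the sampled program when it is far from that of the complete one.

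\head{Random linear programs} The closest mathematical results are due to Bakhshi, Ostrowski, and Tikhomirov (2024) and Abdalla, Vershynin, and Zou (2026). They maximize a delocalized unit linear form subject to $Aw\le\mathbf{1}$, where the $N\times K$ matrix $A$ has independent centered entries of unit variance. The optimal value is asymptotic to $(2\ln(N/K))^{-1/2}$. These papers name correlated and non-centered constraints, respectively, as directions for further work. MC-HALP has both features, its right-hand side is correlated with its matrix, and its policy depends on the optimizer rather than the value. Theorem~\ref{thm:sub} handles all of these for bounded local terms. Its proof shares two ideas with these papers: a change of measure for one inequality and, as in Abdalla et al., restricted isometry for the other.

\section{Entropy-Constrained HALP}

The dual of the complete HALP maximizes $\E_\mu R$ over the solutions $\mu$ of the flow equations. Sampling restricts $\mu$ to a random finite support. We compare this with a deterministic restriction on the relative entropy $\KL(\mu)=\E_\mu\ln(\mathrm{d}\mu/\mathrm{d}\varphi)$.

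\begin{definition}
For a \emph{budget} $S\ge0$, let:
\begin{align*}
J(S)&=\sup\{\E_\mu R:\ \E_\mu G=0,\ \KL(\mu)\le S\},\\
H_w(S)&=\sup\{\E_\mu h_w:\ \KL(\mu)\le S\},
\end{align*}
where $\sup\emptyset=-\infty$. The least feasible budget is $S_0=\inf\{\KL(\mu):\E_\mu G=0\}$.
\end{definition}

\noindent The program $J(S)$ is a discounted form of relative entropy policy search (Peters, M\"ulling, \& Alt\"un, 2010), and $H_w(S)$ is the entropic value at risk of $h_w$ (Ahmadi-Javid, 2012). One direction of the comparison is elementary and needs no structure.

\begin{proposition}\label{prop:upper}
Let $R$ and $G$ be bounded and $\varphi$ be arbitrary. Then $J(S)=\inf_wH_w(S)$. Moreover, for every fixed $w$:
\[
P\Big(\max_ih_w(z^{(i)})>H_w(S)\Big)\le Ne^{-S}
\quad\text{and}\quad
P\big(J_N>J(S)\big)\le Ne^{-S}.
\]
\end{proposition}

\noindent A link between $\ln N$ and entropy is known for importance sampling (Chatterjee \& Diaconis, 2018) and for random polytopes in the cube and in convex bodies (Dyer, F\"uredi, \& McDiarmid, 1992; Pafis, 2026). In our setting, the converse of Proposition~\ref{prop:upper} can fail in two ways. For polynomial $N$, the budget $\ln N$ is too large by a constant factor. For exponential $N$, the converse depends on the topology of the network. The next two sections treat these regimes.

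\section{Subexponential Sample Sizes}\label{sec:sub}

\subsection{Objective Value and Weights}

Let $b=\E G$ and $\Sigma=\Cov(G)$. The vector $b$ is the amount by which the proposal violates the flow equations. The variance of $h_w$ is minimized by the \emph{least-squares weights}:
\[
\wls=-\Sigma^{-1}\Cov(G,R).
\]
Our result is stated in terms of three numbers:
\[
m=\E h_{\wls},\qquad \sigma^2=\Var h_{\wls},\qquad D=\tfrac12\, b\T\Sigma^{-1}b.
\]

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
$K\ge n/M$, $\ \|\Sigma^{-1}\|_\infty\le M$, and $\sigma^2\ge n/M$.
\end{assumption}

\noindent On networks of polynomial growth, such as rings and grids, the second condition follows from a lower bound on the eigenvalues of $\Sigma$. The reason is that the entries of $\Sigma^{-1}$ then decay exponentially with distance (Demko, Moss, \& Smith, 1984).

\begin{theorem}\label{thm:sub}
Let Assumptions~\ref{as:local} and~\ref{as:nondeg} hold, and let $s=\ln(N/K)$ satisfy $s\to\infty$ and $s=o(n)$. Fix $\eps\in(0,1)$.
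\begin{enumerate}
\item[(a)] MC-HALP is unbounded w.h.p.\ if $D\ge C_0s$, where $C_0$ depends only on $M$. If $\|b\|_\infty\to0$, the condition $D\ge(1+\eps)s$ suffices.
\item[(b)] If $\|b\|_\infty\to0$ and $D\le(1-\eps)s$, then MC-HALP is bounded w.h.p.\ and:
\[
J_N=m+\sigma\sqrt{2(s-D)}+o(\sqrt{ns})=J(s)+o(\sqrt{ns}).
\]
Moreover, uniformly over its optimal solutions:
\[
\|\what-w^\circ\|_1=o(K),\qquad\text{where}\quad
w^\circ=\wls-\frac{\sigma}{\sqrt{2(s-D)}}\,\Sigma^{-1}b.
\]
\end{enumerate}
\end{theorem}

\noindent The formulas are what one obtains by minimizing $\E h_w+\sqrt{2s}\,\sd(h_w)$. However, this expression does not approximate $\max_ih_w(z^{(i)})$ for individual weights. A fixed $w$ sees the budget $\ln N$, and a $w$ with a few dominant coordinates has no Gaussian behavior. The formulas become correct only after optimization.

Theorem~\ref{thm:sub} has three consequences. First, when $\|b\|_\infty\to0$ and $D\to\infty$, the program becomes bounded at $N=Ke^{(1+o(1))D}$. Second, when $b=0$, the limiting weights do not depend on $N$. For instance, $n\ln n$ samples and $e^{\sqrt n}$ samples give the same weights up to a vanishing average error, although the objective value keeps rising. Finally, the entries of $b$, $\Sigma$, and $\Cov(G,R)$ are local integrals. So the output of MC-HALP can be obtained from two sparse, well-conditioned linear systems, without sampling any constraint.

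\subsection{Balanced and Unbalanced Proposals}

We call a proposal \emph{balanced} if $b=0$. For univariate basis functions, which Kveton et al.\ (2006) use in their irrigation networks, balanced product proposals exist however strongly the variables interact.

\begin{proposition}\label{prop:balanced}
Suppose that each $f_k$ depends on one variable, and that each transition factor is weakly continuous in its parents. Then every product distribution over actions is the action marginal of a balanced product proposal.
\end{proposition}

\noindent In contrast, a proposal that violates a constant fraction of the flow equations by a constant amount has $D\ge cn$. By Theorem~\ref{thm:sub}(a), it needs exponentially many samples just to make the program bounded. The usual remedy is to bound the weights. The next result shows that the affected weights then ignore the reward.

\begin{proposition}\label{prop:box}
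Let Assumption~\ref{as:local} hold and $N\ge n$. Add the constraints $|w_k|\le W$, $1\le k\le K$, to MC-HALP, where $W$ is fixed. Then w.h.p.\ every optimal solution satisfies:
\[
\sum_k|b_k|\,\big|\what_k+W\sgn b_k\big|\le C\sqrt{n\ln N}.
\]
\end{proposition}

\section{Exponential Sample Sizes}\label{sec:exp}

When $\ln N$ is of order $n$, the samples reach far into the tails of $\varphi$ and two moments no longer suffice. The comparison with $J(S)$ remains valid if the network can be cut into small pieces.

\begin{assumption}[Regularity and tiling]\label{as:tile}
\mbox{}
\begin{enumerate}
\item[(i)] The distributions $\varphi$ and $\psi$ are uniform. Discrete variables take at most $M$ values, and the terms are $M$-Lipschitz in the continuous variables with respect to the max-norm. Each transition factor has density at most $M$ with respect to the uniform distribution.
\item[(ii)] The matrix $\Gamma=\Cov_\psi(f_1,\dots,f_K)$ satisfies $\|\Gamma^{-1}\|_\infty\le M$.
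\item[(iii)] For each $\eta>0$, there is a random partition of the variables into blocks of size at most $B(\eta)$, a bound independent of $n$, such that each scope lies within one block with probability at least $1-\eta$.
\end{enumerate}
\end{assumption}

\noindent Randomly shifted boxes establish (iii) for rings and for grids of any fixed dimension, provided that the scopes have bounded diameter. Thus the treewidth may still be unbounded.

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{as:local} and~\ref{as:tile} hold, and fix $\eps>0$. Then $S_0\le Cn$.
\begin{enumerate}
\item[(a)] If $S_0-\ln N\to\infty$, then MC-HALP is unbounded w.h.p.
\item[(b)] If $\ln N\ge S_0+\eps n$, then MC-HALP is bounded w.h.p.\ and, uniformly over its optimal solutions:
\[
J_N=J(\ln N)+o(n),\qquad H_{\what}(\ln N)=\min_wH_w(\ln N)+o(n).
\]
\end{enumerate}
\end{theorem}

\noindent At this scale, the difference between $\ln N$ and $\ln(N/K)$ is negligible. To read the theorem as a sample complexity result, choose a target value $j$, and let $S_\ast$ be the least relative entropy of a solution to the flow equations with $\E_\mu R\ge j$. If $S_\ast-\ln N\to\infty$, then $J_N<j$ w.h.p.\ by Proposition~\ref{prop:upper}. If $\ln N\ge S_\ast+\eps n$, then $J_N\ge j-o(n)$.

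Our proof uses independent blocks, as in classical arguments for the equivalence of ensembles (Lanford, 1973). The next example shows that the tiling condition cannot be dropped.

\begin{example}
Take a $d$-regular graph with $n$ vertices and edge set $\mathcal{E}$, whose nontrivial eigenvalues are at most $d/100$ in absolute value. Arbitrarily large such graphs exist for a fixed $d$ (Lubotzky, Phillips, \& Sarnak, 1988). Place an action variable with $2^{20}$ values at each vertex. An edge earns reward one if both of its endpoints choose the first value. The state is trivial and $K=0$, so $S_0=0$. Let $N=2^{12n}$.

Mix the point mass at the all-first action, with weight $0.6$, and $\varphi$, with weight $0.4$. By convexity, the mixture has relative entropy at most $\ln N$. Hence $J(\ln N)\ge0.6|\mathcal{E}|$. On the other hand, a sample has at least $0.7n$ first values with probability at most $2^n2^{-14n}$, so w.h.p.\ no sample does. The expander mixing lemma then gives $J_N\le(0.7^2+0.01)|\mathcal{E}|=0.5|\mathcal{E}|$.
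\end{example}

\section{Greedy Policies}\label{sec:policy}

Since Theorem~\ref{thm:sub} locates the weights, it can be used to determine their greedy policy. We demonstrate this on a problem whose optimal policy is obvious.

\begin{example}[Devices with irrelevant gauges]\label{ex:gauges}
There are $L$ devices, each with modes $1$, $2$, and $3$. A device earns reward one in mode $3$ and zero otherwise. It also has $d$ gauges with values in $[0,1]$. Their next values are independent, with distribution $\mathrm{Beta}(2,10)$, $\mathrm{Beta}(5,7)$, or $\mathrm{Beta}(11,1)$ in modes $1$, $2$, and $3$, respectively. Each gauge has the basis function $2x-1$. Both $\varphi$ and $\psi$ are uniform.

The gauges affect nothing. The optimal value function is the constant $V^\ast=L/(1-\gamma)$, and the complete HALP returns it exactly. The uniformly random policy earns $V^\ast/3$.
\end{example}

\begin{theorem}\label{thm:policy}
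In Example~\ref{ex:gauges}, fix $d\ge1$ and let $L\to\infty$, $N/L\to\infty$, and $\ln N=o(L)$. Then MC-HALP is bounded w.h.p., and its objective value is $(1/3+o(1))V^\ast$. From every initial state, its greedy policy earns:
\[
(1-o(1))V^\ast\quad\text{if }\gamma^2d<12,
\qquad\qquad
o(1)V^\ast\quad\text{if }\gamma^2d>12.
\]
\end{theorem}

\noindent Take $\gamma=0.95$. With at most 13 gauges per device, any superlinear and subexponential number of samples gives a nearly optimal policy, although the objective value is wrong by a factor of three. With 14 gauges, the same sample sizes give a policy that earns almost nothing. The regression uses the gauges to cancel the differences in reward between the modes, and with enough gauges it changes which mode ranks first. Neither the quality of the basis nor unboundedness plays a role in this failure.

\section{Conclusions}

We showed that constraint sampling in large factored MDPs imposes an implicit relative entropy constraint. At subexponential sample sizes, this turns HALP into a regression whose weights can be written down in advance. Drawing more samples does not correct these weights until the sample size becomes exponential.

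Several cases remain open. First, Theorem~\ref{thm:sub} does not cover $N=O(K)$, or proposals for which $b$ has a few large coordinates and $D<C_0s$. Second, we sample state-action pairs, as MC-HALP does. Sampling states and keeping the constraints of all actions is a different relaxation. Finally, stationary distributions of simulated policies are rarely products, and it would be useful to replace independence by a mixing condition.

\appendix
\section{Proofs}\label{sec:proofs}

Besides textbook inequalities, we use three published results.

\begin{enumerate}
\item[(F1)] \emph{Nets} (Blumer, Ehrenfeucht, Haussler, \& Warmuth, 1989). The sets $\{z:h_w(z)\ge t\}$ are preimages of half-spaces in $\mathbb{R}^{K+1}$, so their VC dimension is at most $K+2$. Hence, if $Nq\ge C[(K+2)\ln(2/q)+\ln(2/\delta)]$, then with probability at least $1-\delta$, every such set of $\varphi$-measure greater than $q$ contains a sample.

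\item[(F2)] \emph{Cumulants} (F\'eray, M\'eliot, \& Nikeghbali, 2016, Chapter 9). Consider $j$ functions of independent variables, not necessarily distinct, each bounded by $A$ in absolute value. Join two of them if their scopes meet. Their joint cumulant is, in absolute value, at most $2^{j-1}A^j$ times the number of spanning trees of this graph.

\item[(F3)] \emph{Restricted isometry} (Foucart \& Rauhut, 2013, Theorems 9.2 and 6.13). Let $\sqrt{K'}A$ be a $K'\times N$ matrix with independent, centered, uniformly bounded entries of unit variance, and let $2k\le N$. If $K'\ge C[k\ln(eN/k)+\ln(2/\delta)]$, then with probability at least $1-\delta$:
\[
\|p_I\|_2\le k^{-1/2}\|p\|_1+C\|Ap\|_2\qquad\text{for all }p\in\mathbb{R}^N\text{ and }|I|\le k.
\]
\end{enumerate}

Let $\Phi$ be the vector of all terms, centered under $\varphi$, and let $\Lambda(\theta)=\ln\E e^{\theta\cdot\Phi}$. Under Assumption~\ref{as:local}, the bounded differences inequality gives:
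\begin{equation}\label{eq:subg}
\Lambda(\theta)\le C\|\theta\|_2^2\qquad\text{for all }\theta.
\end{equation}

\head{Proof of Proposition~\ref{prop:upper}} The densities with $\KL\le S$ form a convex, closed, uniformly integrable subset of $L^1(\varphi)$. This set is weakly compact. So the extrema that define $J(S)$, $H_w(S)$, and $S_0$ are attained when finite, and the minimax theorem gives $J(S)=\inf_wH_w(S)$.

If the event $\{h_w>H_w(S)\}$ had measure at least $e^{-S}$, conditioning $\varphi$ on it would give a distribution with $\KL\le S$ under which $h_w$ has mean above $H_w(S)$. This is impossible, and a union bound proves the first inequality. Therefore $P(J_N>H_w(S))\le Ne^{-S}$ for every $w$. The second inequality follows along a sequence of weights for which $H_w(S)$ decreases to $J(S)$. \qed

\bigskip\noindent The proof of Theorem~\ref{thm:sub} rests on four lemmas. The first one controls exponential tilts whose coefficients are individually small. The Hessian $\nabla^2\Lambda(\theta)$ is the covariance matrix of $\Phi$ under the distribution proportional to $e^{\theta\cdot\Phi}\varphi$.

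\begin{lemma}\label{lem:tilt}
Under Assumption~\ref{as:local}, for $\|\theta\|_\infty\le c$:
\[
\|\nabla^2\Lambda(0)\|_\infty\le C,\qquad
\|\nabla^2\Lambda(\theta)-\nabla^2\Lambda(0)\|_\infty\le C\|\theta\|_\infty.
\]
Under the tilted distribution, the fourth cumulant of $u\cdot\Phi$ is at most $C\|u\|_2^4$ in absolute value for every $u$.
\end{lemma}

\noindent{\bf Proof:} Each scope meets at most $M^2$ scopes, including itself. There are $j^{j-2}$ trees on $j\ge2$ labeled vertices. So (F2) yields, for every $\ell_1$:
\[
\sum_{\ell_2,\dots,\ell_j}|\partial_{\ell_1}\cdots\partial_{\ell_j}\Lambda(0)|
\le2^{j-1}(2M)^jj^{j-2}M^{2(j-1)}\le C^jj!.
\]
The Taylor series of $\Lambda$ thus converges on a cube of constant radius, and equals $\Lambda$ there by analyticity. For $j\in\{2,4\}$ and small $\|\theta\|_\infty$, differentiating the series gives:
\[
\sum_{\ell_2,\dots,\ell_j}\big|\partial_{\ell_1}\cdots\partial_{\ell_j}\Lambda(\theta)-\partial_{\ell_1}\cdots\partial_{\ell_j}\Lambda(0)\big|
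\le\sum_{i\ge1}C^{j+i}\frac{(j+i)!}{i!}\|\theta\|_\infty^i\le C'\|\theta\|_\infty.
\]
The case $j=2$ proves the matrix bounds. For $j=4$, use the symmetry of the derivatives and $|u_{\ell_1}u_{\ell_2}u_{\ell_3}u_{\ell_4}|\le\frac14\sum_iu_{\ell_i}^4$. This bounds the fourth cumulant by $C\|u\|_4^4\le C\|u\|_2^4$. \qed

\bigskip\noindent Until the end of the proof of Theorem~\ref{thm:sub}, we work under Assumptions~\ref{as:local} and~\ref{as:nondeg}, with $s\to\infty$ and $s=o(n)$. The eigenvalues of $\Sigma$ then lie in $[1/M,C]$, and we have $\|\wls\|_\infty\le C$ and $n/M\le\sigma^2\le Cn$. Put $\bar G=G-b$ and $\rho=h_{\wls}-m$. Then $\E[\rho\bar G]=0$ and:
\[
h_{\wls+u}=m+\rho+u\cdot G.
\]
Let $\mathcal{Y}$ be the space of functions $y=t\rho+u\cdot\bar G$, and write $|y|=|t|+\|u\|_\infty$. Note that $\Var y=t^2\sigma^2+u\T\Sigma u$. Expanding $\rho$ into terms gives $y=\theta\cdot\Phi$ with $\|\theta\|_\infty\le C|y|$ and $\|\theta\|_2\le C\sd(y)$. Let $\varphi_y$ be proportional to $e^y\varphi$, and mark its moments by the subscript $y$. For $|y|\le c$ and all $y',y''\in\mathcal{Y}$, Lemma~\ref{lem:tilt} gives:
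\begin{equation}\label{eq:cov}
|\Cov_y(y',y'')-\Cov(y',y'')|\le C|y|\sd(y')\sd(y'').
\end{equation}
Since $\ln\E e^y=\int_0^1(1-\lambda)\Var_{\lambda y}(y)\,\mathrm{d}\lambda$ and $\KL(\varphi_y)=\int_0^1\lambda\Var_{\lambda y}(y)\,\mathrm{d}\lambda$, it follows that:
\begin{equation}\label{eq:mgf}
\max\{\ln\E e^y,\ \KL(\varphi_y)\}\le(\tfrac12+C|y|)\Var y.
\end{equation}

Because the weights are not bounded in advance, we need tilts that give $G$ a prescribed mean exactly.

\begin{lemma}\label{lem:mean}
Let $t\in\mathbb{R}$ and $v\in\mathbb{R}^K$ satisfy $|t|+\|v\|_\infty\le\delta\le c$, and put $Q(t,v)=t^2\sigma^2+v\T\Sigma^{-1}v$. Then there is $y\in\mathcal{Y}$ with $|y|\le C\delta$ such that:
\[
\E_y\bar G=v,\qquad \Var y\le(1+C\delta)Q(t,v),\qquad
\E_y\rho\ge t\sigma^2-C\delta\sigma\sqrt{Q(t,v)}.
\]
\end{lemma}

\noindent{\bf Proof:} Consider $T(u)=u-\Sigma^{-1}(\E_{t\rho+u\cdot\bar G}\bar G-v)$ on the cube $\|u\|_\infty\le4M\delta$. By Lemma~\ref{lem:tilt}, its Jacobian has row sums at most $C\delta\le1/2$. The same lemma and $\E[\rho\bar G]=0$ give $\|\E_{t\rho}\bar G\|_\infty\le Ct^2$, so $\|T(0)\|_\infty\le2M\delta$. Hence $T$ is a contraction of the cube into itself. Its fixed point $u$ defines $y=t\rho+u\cdot\bar G$ with $\E_y\bar G=v$.

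For $y'\in\mathcal{Y}$, Equation~\ref{eq:cov} implies:
\[
\E_yy'=\int_0^1\Cov_{\lambda y}(y,y')\,\mathrm{d}\lambda=\Cov(y,y')+O(\delta)\sd(y)\sd(y').
\]
The choice $y'=u\cdot\bar G$ gives $u\cdot v=u\T\Sigma u+O(\delta)\Var y$. Together with $2u\cdot v\le u\T\Sigma u+v\T\Sigma^{-1}v$, this yields $\Var y\le Q(t,v)+O(\delta)\Var y$, which proves the variance bound. The choice $y'=\rho$ proves the last claim. \qed

\begin{lemma}\label{lem:lower}
Fix $\eta\in(0,1/2)$ and a sequence $\delta_n\to0$. W.h.p., the inequality:
\[
\max_ih_{\wls+u}(z^{(i)})\ge m+t\sigma^2+u\cdot(b+v)-C\delta_n\sigma\sqrt s
\]
holds simultaneously for all $u\in\mathbb{R}^K$ and all $(t,v)$ with $|t|+\|v\|_\infty\le\delta_n$ and $Q(t,v)\le2(1-2\eta)s$.
\end{lemma}

\noindent{\bf Proof:} Given $(t,v)$, take $y$ from Lemma~\ref{lem:mean}. For any $w=\wls+u$, let $X=h_w-\E_yh_w$. This function differs from $\rho+u\cdot\bar G$ by a constant. Lemma~\ref{lem:tilt} and Equation~\ref{eq:cov} therefore give $\E_yX^4\le C(\E_yX^2)^2$, and H\"older's inequality gives $\E_y|X|\ge c(\E_yX^2)^{1/2}>0$. Since:
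\[
\E_y|X|=2\E_yX_+\le2(\E_yX^2)^{1/2}\varphi_y(X>0)^{1/2},
\]
we have $\varphi_y(X>0)\ge c_1$ for a constant $c_1$ independent of $u$, $t$, and $v$.

Under $\varphi_y$, the function $\ln(\mathrm{d}\varphi_y/\mathrm{d}\varphi)$ has mean at most $(1-2\eta+o(1))s$ by Equation~\ref{eq:mgf}, and variance at most $Cs$ by Equation~\ref{eq:cov}. By Chebyshev's inequality, it is at most $(1-3\eta/2)s$ outside a set of $\varphi_y$-measure $o(1)$. For large $n$, uniformly in $u$, $t$, and $v$, it follows that:
\[
\varphi(h_w\ge\E_yh_w)\ge\tfrac12c_1e^{-(1-3\eta/2)s}>e^{-(1-\eta)s}=:q.
\]
As $Nq=Ke^{\eta s}$ and $\ln(1/q)\le s$, (F1) shows that w.h.p.\ all of these sets contain samples. Finally, $\E_yh_w=m+\E_y\rho+u\cdot(b+v)$, and Lemma~\ref{lem:mean} bounds $\E_y\rho$. \qed

\bigskip\noindent The last lemma shows that the flow equations prevent a dual solution from concentrating on a few exceptional samples. This is why the budget is $\ln(N/K)$ rather than $\ln N$.

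\begin{lemma}\label{lem:upper}
Fix $\eta\in(0,1)$ and put $\tau=\sqrt{2(1+\eta)s}$. Let $Y$ be a nonrandom function with $\ln\E e^{\tau Y}\le\tau^2/2$. Then w.h.p.\ every feasible $p$ in Equation~\ref{eq:JN} satisfies:
\[
\sum_ip_iY(z^{(i)})\le\tau+o(1)(1+\sqrt D).
\]
\end{lemma}

\noindent{\bf Proof:} Let $r_i=(Y(z^{(i)})-\tau)_+$ and $I=\{i:r_i>0\}$. For $\tau\ge1$, both $r_i^2$ and the indicator of $i\in I$ are at most $\exp[\tau(Y(z^{(i)})-\tau)]$. So $\|r\|_2^2$ and $|I|$ have expectations at most $Ne^{-\tau^2/2}=Ke^{-\eta s}$. By Markov's inequality, both are at most $Ke^{-\eta s/2}$ w.h.p.

Select greedily $K'\ge K/M^2$ functions $G_\ell$ with disjoint scopes. For these indices, define $A_{\ell i}=\bar G_\ell(z^{(i)})/\sqrt{K'\Sigma_{\ell\ell}}$. The entries of $\sqrt{K'}A$ are independent, centered, uniformly bounded, and of unit variance. Put $k=\lceil Ke^{-\eta s/4}\rceil$. Then $k\ln(eN/k)\le k(1+2s)=o(K)$, so the conclusion of (F3) holds w.h.p.

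A feasible $p$ has $\sum_ip_i\bar G(z^{(i)})=-b$. Hence $\|Ap\|_2\le C\|b\|_2/\sqrt K\le C\sqrt{D/K}$, and:
\[
\sum_ip_iY(z^{(i)})-\tau\le\|r\|_2\|p_I\|_2
\le\sqrt Ke^{-\eta s/4}\Big(\frac{e^{\eta s/8}}{\sqrt K}+C\sqrt{D/K}\Big)
=o(1)(1+\sqrt D).
\]
\qed

\head{Proof of Theorem~\ref{thm:sub}} We prove part (a) first. For part (b), we bound $J_N$ from above, prove a lower bound that grows with the distance from $w^\circ$, and then evaluate $J(s)$.

\medskip\noindent\emph{Step 1: unboundedness.} Let $y_0=-(\Sigma^{-1}b)\cdot\bar G$. Then $\Var y_0=2D$, and every feasible $p$ has $\sum_ip_iy_0(z^{(i)})=2D$. By Equation~\ref{eq:subg}, there is $C_0$ such that $\ln\E e^{\lambda y_0}\le C_0D\lambda^2/2$ for all $\lambda$. Apply Lemma~\ref{lem:upper} with $Y=y_0/\sqrt{C_0D}$ and $\eta=1/2$. If $D\ge C_0s$, a feasible $p$ would imply $2\sqrt{D/C_0}\le\sqrt{3s}+o(\sqrt D)$, which is false for large $n$.

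Now let $\|b\|_\infty\to0$ and $D\ge(1+\eps)s$. Choose $\eta$ with $(1+\eta)^2<1+\eps$, and let $Y=y_0/\sqrt{2(1+\eta)D}$. The function $\tau Y=\sqrt{s/D}\,y_0$ has $|\tau Y|\to0$ and variance $2s$. By Equation~\ref{eq:mgf}, Lemma~\ref{lem:upper} applies. A feasible $p$ would imply $\sqrt{2D/(1+\eta)}\le\sqrt{2(1+\eta)s}+o(\sqrt D)$, which is again false. This proves (a).

\medskip\noindent\emph{Step 2: upper bound.} Under the hypotheses of (b), put:
\[
\kappa=\sqrt{2(s-D)},\qquad u^\circ=-\frac{\sigma}{\kappa}\Sigma^{-1}b,\qquad
y^\circ=\frac{\kappa}{\sigma}\rho+y_0.
\]
Then $\sqrt{2\eps s}\le\kappa\le\sqrt{2s}$ and $w^\circ=\wls+u^\circ$. Also, $|y^\circ|\to0$, $\Var y^\circ=\kappa^2+2D=2s$, and:
\begin{equation}\label{eq:hcirc}
h_{w^\circ}=m+\frac{\sigma}{\kappa}(y^\circ-2D).
\end{equation}
For any fixed $\eta$, Equation~\ref{eq:mgf} lets us apply Lemma~\ref{lem:upper} to $Y=y^\circ/\tau$. So w.h.p.\ every feasible $p$ has $\sum_ip_iy^\circ(z^{(i)})\le2(1+\eta)s+o(s)$. The functions $R$ and $h_{w^\circ}$ have the same mean under such a $p$. Since $\eta$ is arbitrary and $2s-2D=\kappa^2$:
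\begin{equation}\label{eq:up}
J_N\le m+\sigma\kappa+o(\sigma\sqrt s).
\end{equation}

\medskip\noindent\emph{Step 3: lower bound and weights.} Let $A$ be a constant chosen below, and fix $0<\lambda<\min\{1/2,1/A\}$. Given $u\in\mathbb{R}^K$, define:
\[
\xi=\lambda\sqrt{s/n}\,\sgn(u-u^\circ),\quad
\chi=\frac{b\T\Sigma^{-1}\xi}{\kappa},\quad
v=-b+\xi,\quad
t=\frac{\kappa+\chi-A\lambda^2\sqrt s}{\sigma}.
\]
We have $\|\xi\|_2+|\chi|\le C\lambda\sqrt s$, and $|t|+\|v\|_\infty\to0$ uniformly in $u$. In the expansion of $Q(t,v)$, the terms $\pm2\kappa\chi$ cancel:
\[
Q(t,v)=2s-2A\lambda^2\kappa\sqrt s+(\chi-A\lambda^2\sqrt s)^2+\xi\T\Sigma^{-1}\xi.
\]
Because $A\lambda\le1$, the last two terms total at most $C_1\lambda^2s$, where $C_1$ does not depend on $A$. Choose $A=(C_1+4)/(2\sqrt{2\eps})$. Then $Q(t,v)\le2(1-2\lambda^2)s$, and Lemma~\ref{lem:lower} applies with $\eta=\lambda^2$. Since $\sigma\chi=-u^\circ\cdot\xi$:
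\[
t\sigma^2+u\cdot(b+v)=\sigma\kappa+(u-u^\circ)\cdot\xi-A\lambda^2\sigma\sqrt s.
\]
Consequently, w.h.p., for all $w\in\mathbb{R}^K$:
\[
\max_ih_w(z^{(i)})\ge m+\sigma\kappa+\lambda\sqrt{s/n}\,\|w-w^\circ\|_1-(A+1)\lambda^2\sigma\sqrt s.
\]
So the program is bounded. Comparison with Equation~\ref{eq:up} shows that w.h.p.\ all of its optimal solutions have $\|\what-w^\circ\|_1\le(A+2)\lambda\sigma\sqrt n\le C\lambda K$. As $\lambda$ is arbitrary, we obtain $J_N=m+\sigma\kappa+o(\sqrt{ns})$ and $\|\what-w^\circ\|_1=o(K)$.

\medskip\noindent\emph{Step 4: the entropy program.} If $\KL(\mu)\le s$, the variational inequality for relative entropy gives $\E_\mu y^\circ\le s+\ln\E e^{y^\circ}\le2s+o(s)$. By Equation~\ref{eq:hcirc}, $J(s)\le m+\sigma\kappa+o(\sqrt{ns})$. Conversely, fix $\eta\in(0,1)$ and apply Lemma~\ref{lem:mean} with $t=(1-\eta)\kappa/\sigma$ and $v=-b$. Then $Q(t,v)\le2(1-\eta\eps)s$. For large $n$, the resulting $\varphi_y$ satisfies the flow equations, has $\KL(\varphi_y)\le s$, and has:
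\[
\E_yR=m+\E_y\rho\ge m+(1-\eta)\sigma\kappa-o(\sqrt{ns}).
\]
Letting $\eta\to0$ completes the proof. \qed

\head{Proof of Proposition~\ref{prop:balanced}} Given distributions $\varphi_i$ of the individual state variables, let $\varphi$ be their product with the prescribed action distribution. Map each $\varphi_i$ to $(1-\gamma)\psi_i+\gamma\E_\varphi P(x_i'\in\cdot\mid z)$, where $\psi_i$ is the $i$-th marginal of $\psi$. This is a weakly continuous map of a compact convex set into itself. By the Schauder--Tychonoff theorem, it has a fixed point. Integrating the univariate function $f_k$ against the fixed-point equation gives $\E f_k=(1-\gamma)\alpha_k+\gamma\E g_k$, that is, $b_k=0$. \qed

\head{Proof of Proposition~\ref{prop:box}} Let $w'=-W\sgn b$. Equation~\ref{eq:subg} and a union bound show that w.h.p.:
\[
\max_ih_{w'}(z^{(i)})\le\E R+b\cdot w'+C\sqrt{n\ln N}.
\]
The $\ell_1$-norm of the sample mean of $\Phi$ has expectation at most $Cn/\sqrt N\le C\sqrt n$. So it is at most $\sqrt{n\ln N}$ w.h.p. Bounding a maximum from below by an average, we get for all $w$ in the box:
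\[
\max_ih_w(z^{(i)})\ge\E R+b\cdot w-C\sqrt{n\ln N}.
\]
Hence $b\cdot(\what-w')\le C\sqrt{n\ln N}$. Each summand $b_k(\what_k-w_k')$ is nonnegative, which proves the claim. \qed

\head{Proof of Theorem~\ref{thm:exp}} We first show that $H_w$ grows with $w$, then compare it with the sample maximum uniformly in $w$, and finally minimize both functions.

\medskip\noindent\emph{Step 1: growth in the weights.} Given $w$, let $\theta=-c_1\Gamma^{-1}\sgn w$, and let $\psi'$ be proportional to $e^{\theta\cdot f}\psi$. Lemma~\ref{lem:tilt} gives $\E_{\psi'}f-\alpha=-c_1\sgn w+O(c_1^2)$ in the max-norm. For a small constant $c_1$, it follows that $w\cdot(\alpha-\E_{\psi'}f)\ge c_1\|w\|_1/2$.

Start the MDP from $\psi'$, choose actions uniformly at random, and let $\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(z_t)$. The density of $z_0$ with respect to $\varphi$ is at most $e^{2M\|\theta\|_1}\le e^{Cn}$, and that of each later $z_t$ is at most $M^n$. Hence $\KL(\nu)\le C_2n$. A telescoping sum gives $\E_\nu G=(1-\gamma)(\alpha-\E_{\psi'}f)$, and so $w\cdot\E_\nu G\ge c\|w\|_1$.

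For $w=0$, the distribution $\nu$ satisfies the flow equations, so $S_0\le C_2n$. Part (a) now follows from Proposition~\ref{prop:upper} with $S=(S_0+\ln N)/2$, for which $J(S)=-\infty$.

Assume from now on that $\ln N\ge S_0+\eps n$. Let $\mu_0$ attain $S_0$, and put $\lambda=\min\{1,\eps/C_2\}$. The mixture $(1-\lambda)\mu_0+\lambda\nu$ has relative entropy at most $\ln N$. Since $|R|\le M^2n$:
\begin{equation}\label{eq:coercive}
H_w(\ln N)\ge c\|w\|_1-M^2n\qquad\text{for all }w.
\end{equation}

\medskip\noindent\emph{Step 2: a uniform lower bound.} Put $U_w=Mn+\|w\|_1$. The absolute coefficients of the terms in $h_w$ sum to at most $U_w$, so $|h_w|\le MU_w$. The function $H_w$ is concave and nondecreasing on $[0,\infty)$. Therefore:
\begin{equation}\label{eq:concave}
0\le H_w(S')-H_w(S)\le2MU_w\,\frac{S'-S}{S'}\qquad(0\le S<S').
\end{equation}
Fix $0<\eta<\min\{1,\eps/2\}$ and let $S=\ln N-2\eta n$. Given $w$, let $\mu$ attain $H_w(S)$. By Assumption~\ref{as:tile}(iii), there is a partition into blocks of size at most $B(\eta)$ for which the terms that cross blocks have total absolute coefficient at most $\eta U_w$.

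Divide the range of each continuous variable into $\lceil1/\eta\rceil$ equal cells, and treat each value of a discrete variable as a cell. Every cell has probability at least $1/\Delta$, where $\Delta=\max\{M,\lceil1/\eta\rceil\}$. Average the density of each block marginal of $\mu$ over products of cells, and let $\mu'$ be the product of the resulting distributions. Averaging does not increase relative entropy, and relative entropy with respect to a product is superadditive. Thus $\KL(\mu')\le S$. The mean of a term within a block changes by at most $M\eta$, and that of a crossing term by at most $2M$. Hence:
\[
\E_{\mu'}h_w\ge H_w(S)-3M\eta U_w.
\]
Markov's inequality for the nonnegative function $MU_w-h_w$ shows that the set:
\[
\mathcal{A}_w=\{h_w\ge H_w(S)-4M\eta U_w\}
\]
has $\mu'$-measure at least $\eta/3$.

Under $\mu'$, the function $\ln(\mathrm{d}\mu'/\mathrm{d}\varphi)$ is a sum of at most $n$ independent block contributions. Each block density is at most $\Delta^{B(\eta)}$. So each contribution has second moment at most $\sup\{x\ln^2x:0<x\le\Delta^{B(\eta)}\}$, which is independent of $n$ and $w$. By Chebyshev's inequality, the sum exceeds $S+\eta n$ with probability $O(1/n)$. It never exceeds $n\ln\Delta$. For large $n$, uniformly in $w$:
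\[
\varphi(\mathcal{A}_w)>q:=\frac\eta4\exp\big(-\min\{\ln N-\eta n,\ n\ln\Delta\}\big).
\]
Here $Nq\ge\eta e^{\eta n}/4$ and $K\ln(2/q)=O(n^2)$. By (F1), w.h.p.\ every $\mathcal{A}_w$ contains a sample. Equation~\ref{eq:concave} gives $H_w(S)\ge H_w(\ln N)-4M\eta U_w/\eps$. Since $\eta$ is arbitrary, we conclude that, uniformly in $w$:
\begin{equation}\label{eq:uniform}
\max_ih_w(z^{(i)})\ge H_w(\ln N)-o(1)U_w.
\end{equation}

\medskip\noindent\emph{Step 3: minimization.} By Equations~\ref{eq:coercive} and~\ref{eq:uniform}, w.h.p.\ the sample maximum is at least $c\|w\|_1-Cn$ for all $w$. At $w=0$, it is at most $M^2n$. So MC-HALP is bounded, all optimal weights have $\|\what\|_1\le Cn$, and:
\[
J_N\ge H_{\what}(\ln N)-o(n)\ge J(\ln N)-o(n).
\]
Equation~\ref{eq:coercive} also shows that $H_w(\ln N)$ has a minimizer $w^\ast$ with $\|w^\ast\|_1\le Cn$. By Proposition~\ref{prop:upper} and Equation~\ref{eq:concave}, w.h.p.:
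\[
J_N\le H_{w^\ast}(\ln N+\sqrt n)\le J(\ln N)+C\sqrt n.
\]
The last two displays prove (b). \qed

\head{Proof of Theorem~\ref{thm:policy}} The backprojection $g(a)$ of $2x-1$ equals $-2/3$, $-1/6$, and $5/6$ in the three modes. Under the uniform proposal, it has mean zero, variance $7/18$, and covariance $5/18$ with the reward of its device. Each gauge contributes $G_k=\gamma g(a)-(2x-1)$. Hence $b=0$, $m=L/3$, and $\Sigma$ is block diagonal with $d\times d$ blocks $\frac13I+\frac7{18}\gamma^2\mathbf{1}\mathbf{1}\T$. Solving the normal equations gives:
\[
\wls_k=-\frac{5\gamma}{6+7\gamma^2d},\qquad
\sigma^2=L\Big(\frac29-\frac{25\gamma^2d}{18(6+7\gamma^2d)}\Big)\ge\frac L{42}.
\]
Assumptions~\ref{as:local} and~\ref{as:nondeg} hold with $n=(d+1)L$ and $K=dL$. By Theorem~\ref{thm:sub}(b), the program is bounded w.h.p., $J_N=L/3+o(L)$, and $\|\what-\wls\|_1=o(L)$.

The greedy policy does not depend on the state. At each device, it maximizes $\mathbf{1}\{a=3\}+\gamma g(a)\sum_k\what_k$, where the sum runs over the gauges of the device. At the least-squares weights, the three modes have the scores:
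\[
\frac{2t}3,\qquad\frac t6,\qquad1-\frac{5t}6,\qquad\text{where}\quad t=\frac{5\gamma^2d}{6+7\gamma^2d}.
\]
Mode $3$ is the unique maximizer if $t<2/3$, which is equivalent to $\gamma^2d<12$. Mode $1$ is the unique maximizer if $\gamma^2d>12$. In both cases, the margin is a positive constant. Since $\|\what-\wls\|_1=o(L)$, the greedy policy selects that mode at all but $o(L)$ devices. Its return is the number of devices in mode $3$ divided by $1-\gamma$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abdalla, P., Vershynin, R., \& Zou, G. (2026). Feasibility correction in linear programs. arXiv:2609.36192.

Ahmadi-Javid, A. (2012). Entropic value-at-risk: A new coherent risk measure. \emph{Journal of Optimization Theory and Applications}, 155, 1105--1123.

Bakhshi, M., Ostrowski, J., \& Tikhomirov, K. (2024). On the optimal objective value of random linear programs. arXiv:2401.17530.

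Blumer, A., Ehrenfeucht, A., Haussler, D., \& Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 929--965.

Chatterjee, S., \& Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 1099--1135.

de Farias, D. P., \& Van Roy, B. (2004). On constraint sampling in the linear programming approach to approximate dynamic programming. \emph{Mathematics of Operations Research}, 29, 462--478.

Demko, S., Moss, W., \& Smith, P. (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43, 491--499.

Dyer, M., F\"uredi, Z., \& McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. \emph{Random Structures and Algorithms}, 3, 91--106.

F\'eray, V., M\'eliot, P.-L., \& Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.

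Foucart, S., \& Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

Hauskrecht, M., \& Kveton, B. (2004). Linear program approximations for factored continuous-state Markov decision processes. In \emph{Advances in Neural Information Processing Systems 16}.

Kveton, B., Hauskrecht, M., \& Guestrin, C. (2006). Solving factored MDPs with hybrid state and action variables. \emph{Journal of Artificial Intelligence Research}, 27, 153--201. arXiv:1110.0028.

Lakshminarayanan, C., Bhatnagar, S., \& Szepesv\'ari, C. (2018). A linearly relaxed approximate linear program for Markov decision processes. \emph{IEEE Transactions on Automatic Control}, 63, 1185--1191.

Lanford, O. E. (1973). Entropy and equilibrium states in classical statistical mechanics. In \emph{Statistical Mechanics and Mathematical Problems}. Springer.

Lubotzky, A., Phillips, R., \& Sarnak, P. (1988). Ramanujan graphs. \emph{Combinatorica}, 8, 261--277.

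Martinelli, A., Pezzetti, L., Schmid, N., D\"orfler, F., \& Lygeros, J. (2026). Bounded linear programs for data-driven optimal control via moment-matching. arXiv:2608.24709.

Mohajerin Esfahani, P., Sutter, T., Kuhn, D., \& Lygeros, J. (2018). From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming. \emph{SIAM Journal on Optimization}, 28, 1968--1998.

Pafis, M. (2026). Cram\'er transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.

Peters, J., M\"ulling, K., \& Alt\"un, Y. (2010). Relative entropy policy search. In \emph{Proceedings of the 24th AAAI Conference on Artificial Intelligence}.

Schweitzer, P., \& Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. \emph{Journal of Mathematical Analysis and Applications}, 110, 568--582.

\endgroup

\end{document}
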